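# A SHORT PROOF OF EXISTENCE FOR DIFFERENTIAL OPTIMIZATION IN FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Tao and Tang proved that a finite-dimensional differential optimization problem with Lipschitz coefficients, a finite convex objective and a nonempty compact convex constraint set has a Carathéodory weak solution. We give a short elementary proof of their theorem. Euler's recursion, extended by a running sum of the controls, satisfies one inequality that does not involve the step size. The inequality passes to the limit and yields both the differential equation and the optimality condition. No theory of differential inclusions, measurable selection, weak compactness or fixed point theorem is used.

## 1. Introduction

Let $K\subset\mathbb R^m$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$. For a state $y\in\mathbb R^n$, write $\mathrm{SOL}(K,g(y,\cdot))$ for the set of solutions of

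$$\text{Minimize } g(y,w)\quad\text{subject to } w\in K. \tag{1}$$

Wang, Tao and Tang [10] let these minimizers drive the state. Given $T>0$, $f:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times m}$, their differential optimization problem (DOP) is

$$\begin{cases}\dot x(t)=f(x(t))+B(x(t))w(t),\\ w(t)\in \mathrm{SOL}(K,g(x(t),\cdot)),\\ x(0)=x^0.\end{cases} \tag{2}$$

A *Carathéodory weak solution* consists of an absolutely continuous $x:[0,T]\to\mathbb R^n$ starting at $x^0$ and a function $w\in L^2([0,T],\mathbb R^m)$. The first line of (2) must hold for almost every $t$, and the second for every $t$. The main theorem of [10], Theorem 3.1 there, gives such a solution when $f$ and $B$ are Lipschitz, $g$ is convex, and $K$ is nonempty, compact and convex. The difficulty is that it may be impossible to choose a minimizer of (1) continuously in $y$.

The proof in [10] turns (2) into a differential inclusion and checks that its right-hand side is upper semicontinuous, convex-valued and of linear growth. It then quotes two results from [6]. The first, the existence theorem for such inclusions [1, 4], supplies $x$. The second, Filippov's measurable selection lemma [3], supplies $w$.

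The most elementary proof of the first result that we know is Filippov's [4], reproduced in [9, Section 3]. It introduces approximate solutions, proves two closure lemmas for them, applies the Arzelà–Ascoli theorem to Euler polygons, and continues the local solution. The selection lemma is still needed afterwards. The time-stepping method of Pang and Stewart [6, Section 7], which is followed in [10, Section 5], obtains $w$ as a weak limit in $L^2$ instead. It needs weak compactness, a passage to the limit in an integral equation, and a further argument, such as Mazur's theorem, to recover the pointwise condition on $w$.

Two choices shorten the proof.

* We construct a primitive $W$ of the control along with $x$. Then $w=\dot W$ is measurable because it is a derivative. This removes the need for selection or weak limits.
* We express both conditions in (2) by one scalar residual and bound it on the difference quotients of $(x,W)$. The same bound holds on every grid, so it survives a pointwise limit. This replaces the approximate solutions, the closure lemmas and the study of the solution map of (1).

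The ingredients have precedents. The use of difference quotients as averages of velocities in a convex set comes from Filippov's argument (see [9, Lemma 3]). Davie [2, Section 2] solves rough differential equations by proving a two-point inequality on nested grids and passing to a diagonal limit, and we follow that pattern. His driving path is given, whereas $W$ here is an unknown. Adjoining the integral of a control to the state is a standard device of control theory, and a nonnegative residual is used to prove Peano's theorem in [5]. Our contribution is to combine these ideas into a proof with a single estimate.

Section 2 states the two textbook facts that we quote. Section 3 contains the whole proof. Section 4 illustrates the role of $W$, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, and measurability refers to Lebesgue measure.

**Lemma 2.1.** [7, Theorem 10.4] *A convex function $\mathbb R^d\to\mathbb R$ is Lipschitz on every bounded set.*

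**Lemma 2.2.** (Lebesgue; see [8, Theorem 7.20]) *A Lipschitz map $[0,T]\to\mathbb R^d$ is differentiable almost everywhere, and its derivative is measurable.*

## 3. Existence of a solution for DOP

The following is [10, Theorem 3.1], with the tacit assumption $K\neq\emptyset$ made explicit.

**Theorem 3.1.** *Suppose that $f:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times m}$ are Lipschitz, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex, and $K\subset\mathbb R^m$ is nonempty, compact and convex. Then for all $T>0$ and $x^0\in\mathbb R^n$, DOP (2) has a Carathéodory weak solution $(x,w)$ on $[0,T]$. In particular, $x$ is a Carathéodory weak solution of*

$$\dot x(t)\in\{f(x(t))+B(x(t))u:\ u\in\mathrm{SOL}(K,g(x(t),\cdot))\},\qquad x(0)=x^0. \tag{3}$$

**Proof.** By Lemma 2.1, $g$ is continuous, so (1) has a solution for every $y$. Since $f$ and $B$ are Lipschitz and $K$ is bounded, there is $c>0$ with $\|f(y)+B(y)w\|\le c(1+\|y\|)$ on $\mathbb R^n\times K$. Put

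$$r=(1+\|x^0\|)e^{cT},\qquad M=cr,\qquad V=\{p\in\mathbb R^n:\|p\|\le M\}\times K .$$

The set $V$ is compact and convex. For $y\in\mathbb R^n$ and $v=(p,w)\in V$, define the residual

$$E(y,v)=\|p-f(y)-B(y)w\|+\Big(g(y,w)-\min_{u\in K}g(y,u)\Big).$$

Both terms are nonnegative and convex in $v$, and

$$E(y,v)=0\iff p=f(y)+B(y)w\ \text{ and }\ w\in\mathrm{SOL}(K,g(y,\cdot)). \tag{4}$$

Taking a minimum preserves a common Lipschitz constant, so Lemma 2.1 shows that $E$ is Lipschitz on bounded sets. Let $L$ be a Lipschitz constant for $E$ on $\{\|y\|\le r\}\times V$.

We shall find $z=(x,W):[0,T]\to\mathbb R^n\times\mathbb R^m$ with $z(0)=(x^0,0)$ such that, whenever $t<s$,

$$\frac{z(s)-z(t)}{s-t}\in V\qquad\text{and}\qquad E\Big(x(t),\frac{z(s)-z(t)}{s-t}\Big)\le LM(s-t). \tag{5}$$

*Step 1: (5) on a grid.* Fix $k\ge1$, and let $h=2^{-k}T$ and $D_k=\{0,h,2h,\dots,T\}$. Start from $z(0)=(x^0,0)$. For $\tau=0,h,\dots,T-h$ in turn, choose any $w_\tau\in\mathrm{SOL}(K,g(x(\tau),\cdot))$ and set

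$$v_\tau=\big(f(x(\tau))+B(x(\tau))w_\tau,\ w_\tau\big),\qquad z(\tau+h)=z(\tau)+hv_\tau. \tag{6}$$

Each step multiplies $1+\|x\|$ by at most $1+ch\le e^{ch}$, so $1+\|x\|\le r$ on $D_k$. Hence $v_\tau\in V$, and $E(x(\tau),v_\tau)=0$ by (4). For grid points $t\le\tau<s$ it follows that

$$E(x(t),v_\tau)\le L\|x(t)-x(\tau)\|\le LM(s-t).$$

The quotient $(z(s)-z(t))/(s-t)$ is the arithmetic mean of these $v_\tau$. Since $V$ and $E(x(t),\cdot)$ are convex, (5) holds for all $t<s$ in $D_k$. Call this grid function $z_k$.

*Step 2: (5) on $[0,T]$.* Let $D=\bigcup_kD_k$, a countable dense subset of $[0,T]$. For each $t\in D$, the point $z_k(t)$ is defined for all large $k$ and lies in the compact set $(x^0,0)+tV$. A diagonal subsequence therefore converges at every point of $D$. Its limit $z$ satisfies (5) on $D$, because $V$ is closed and $E$ is continuous. As $V$ is bounded, $z$ is Lipschitz, and so it has a Lipschitz extension to $[0,T]$. By continuity, the extension satisfies (5) as well.

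*Step 3: differentiation.* By Lemma 2.2, $\dot z(t)=(\dot x(t),\dot W(t))$ exists for almost every $t\in(0,T)$. At such a point, letting $s\downarrow t$ in (5) gives $\dot z(t)\in V$ and $E(x(t),\dot z(t))=0$. By (4),

$$\dot x(t)=f(x(t))+B(x(t))\dot W(t),\qquad \dot W(t)\in\mathrm{SOL}(K,g(x(t),\cdot)).$$

Put $w(t)=\dot W(t)$ at these points. On the remaining null set, let $w(t)$ be any element of $\mathrm{SOL}(K,g(x(t),\cdot))$. Then $w$ is measurable with values in $K$, so $w\in L^2$, and $w(t)$ is a minimizer for every $t$. The function $x$ is Lipschitz, hence absolutely continuous, and $x(0)=x^0$. Thus $(x,w)$ solves (2), and $x$ solves (3). $\square$

## 4. An example

The proof never asks the discrete controls to converge. In the following example they stay a fixed distance from the true control, and no continuous choice of minimizer exists.

**Example 4.1.** Take $n=m=1$, $K=[-1,1]$, $f=0$, $B=1$ and $x^0=0$. With $y_\pm=\max\{\pm y,0\}$, let

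$$g(y,w)=\sqrt{y_+^2+(1-w)^2}+\sqrt{y_-^2+(1+w)^2}.$$

This is the sum of the distances from $(y,w)$ to the half-lines $(-\infty,0]\times\{1\}$ and $[0,\infty)\times\{-1\}$, so it is convex. On $K$, the function $g(y,\cdot)$ is strictly increasing if $y>0$, constant if $y=0$, and strictly decreasing if $y<0$. Hence

$$\mathrm{SOL}(K,g(y,\cdot))=\begin{cases}\{-1\},&y>0,\\ [-1,1],&y=0,\\ \{1\},&y<0.\end{cases}$$

Every solution of (2) satisfies $\frac{d}{dt}x^2=2xw\le0$ almost everywhere. Therefore $x\equiv0$, and $w=0$ almost everywhere.

In (6), choose $w_\tau=1$ whenever $x(\tau)=0$. On every grid the controls are then $1,-1,1,-1,\dots$. The values of $W$, however, are $0,h,0,h,\dots$. They tend to $W\equiv0$, whose derivative is the correct control.

## 5. Conclusions

Under the hypotheses of [10, Theorem 3.1], existence for DOP (2) reduces to the two-point condition (5). Convexity gives this condition on each grid, continuity carries it to the whole interval, and differentiation gives the state equation and a measurable minimizing control together. The stability and algorithmic theorems of [10] are separate statements and are not treated here.

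## REFERENCES

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[2] A. M. Davie, Differential equations driven by rough paths: An approach via discrete approximation, *Applied Mathematics Research eXpress*, article abm009; arXiv:0710.0772 (2007).

[3] A. F. Filippov, On certain questions in the theory of optimal control, *SIAM Journal on Control*, 1 (1962), 76–84.

[4] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[5] R. López Pouso, Peano's existence theorem revisited, arXiv:1202.1152 (2012).

[6] J. S. Pang and D. E. Stewart, Differential variational inequalities, *Mathematical Programming*, 113 (2008), 345–424.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[8] W. Rudin, *Real and Complex Analysis*, 3rd edition, McGraw-Hill, New York, 1987.

[9] C. Thieme, Multiflows: A new technique for Filippov systems and differential inclusions, arXiv:1905.07051 (2019).

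[10] X. Wang, C.-Q. Tao and G.-J. Tang, Differential optimization in finite-dimensional spaces, *Journal of Industrial and Management Optimization*, 12 (2016), 1495–1505.
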